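# Non-Uniqueness of Optimal i.i.d. Inputs for Finite-Memory Poisson Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan and Peng proved that every optimal independent and identically distributed (i.i.d.) input of a peak- and average-limited Poisson channel with finite intersymbol interference and positive dark current has finite support. We ask how many optimal inputs there are, and what the Karush–Kuhn–Tucker (KKT) condition certifies. For every $k$ and every peak level, we construct taps and a dark current for which there are at least $k$ optimal laws. At sufficiently small peak levels we obtain exactly $k$, all of them on–off. Uniqueness fails even for $n$ equal taps when $n$ is large, the peak is at most $n^{-1/2}$, and the dark current is suitably chosen. In the positive direction, on every channel with $n$ nonzero taps and an average limit of at least half the peak, each KKT point attains at least a fraction $1/(16n)$ of the optimal i.i.d. rate. This guarantee is tight up to a factor $O(\log^2 n)$, as shown by local maximizers of a family of small-peak channels.

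## I. Introduction

### A. Background and Motivation

In a direct-detection optical link or a diffusive molecular link, a particle emitted in one slot may be counted several slots later. The resulting model is a Poisson channel with intersymbol interference (ISI). A basic design problem is to choose the law of an i.i.d. input so as to maximize the information rate under peak and average constraints.

Without ISI, the solution has three classical properties. The optimal law has finite support, it is unique, and the KKT condition is sufficient to identify it. Yuan and Peng [1] recently extended the first property to every finite tap profile. Their theorem applies to every maximizer and uses the KKT condition only as a necessary condition.

We study the other two properties. Can a channel have two optimal i.i.d. inputs? If a numerical method stops at a law satisfying the KKT condition, how much rate can it have missed? One might expect benign answers, because the ISI is linear and the Poisson law is a very regular exponential family. However, each pulse also adds shot noise to its neighbors. We show that this interaction can produce any number of optimal laws.

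### B. Related Works

For memoryless channels, uniqueness and finite support go back to Smith [2] in the Gaussian case and to Shamai [3] in the Poisson case. Cao, Hranilovic, and Chen [4] developed the Poisson theory further. Fan et al. [5] recently proved uniqueness under a peak constraint for all finite Sibson orders and analyzed changes of the support. For Poisson channels with ISI, Aminian et al. [6] obtained capacity bounds. Yuan and Peng [1] proved finite support of the i.i.d. maximizers, and on–off optimality at small peak for a fixed dark current.

For finite-state channels, concavity assumptions underlie the generalized Blahut–Arimoto algorithm of Vontobel et al. [7]. Han and Marcus [8] proved concavity for certain channels at high signal-to-noise ratio, while Li and Han [9] showed that it can fail for Markov inputs in the natural parametrization. Wu et al. [10] gave an algorithm that converges locally without concavity. Failure of concavity does not by itself produce a second maximizer. We know of no earlier example of multiple optimal i.i.d. inputs for a Poisson ISI channel, and of no earlier guarantee on the rate of its KKT points.

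The single-letter function used below is the on–off sum rate of a continuous-time Poisson multiple-access channel whose users share one duty cycle. Lapidoth and Shamai [11] studied that channel, including its many-user behavior. Ain-ul-Aisha et al. [12] treated the nonconvex problem for two unequal users. We also use the information–estimation identity of Guo, Shamai, and Verdú [13], a comparison with erasures in the spirit of Samorodnitsky [14], and a mixture bound found in Haussler and Opper [15].

### C. Our Contributions

- **Any number of maximizers.** At every peak level, suitable taps and dark current give at least $k$ maximizers. At small peak levels they give exactly $k$. The tap heights are perturbations of the zeros of a Laguerre polynomial, up to a common scale.
- **Coexistence for equal taps.** For $n$ equal taps with $n$ large, a peak of at most $n^{-1/2}$, and a critical dark current, inputs with duty cycles of orders $1/n$ and $1/\sqrt n$ are both optimal.
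- **The value of a KKT point.** At a fixed average-to-peak ratio, a KKT point loses at most a factor $O(n)$ on a channel with $n$ nonzero taps, uniformly in the peak, the dark current, and the taps. At small peak levels, a local maximizer can lose a factor of order $n/\log^2 n$.

Section II fixes the model and Section III states the results. Sections IV and V contain the proofs, and Section VI concludes. Standard facts are collected in the Appendix.

## II. System Model and Mutual Information Rate Formulation

### A. Poisson Channel with Finite Memory

We use the model of [1]. Given the inputs, the outputs are independent, with

$$
Y_t\sim\operatorname{Poisson}(Z_t),\qquad Z_t=\lambda_0+\sum_{\ell=0}^{L}h_\ell X_{t-\ell}. \tag{1}
$$

Here $\lambda_0>0$, $h_0>0$, $h_\ell\ge0$, and $\sum_\ell h_\ell=1$. The number of nonzero taps is $n\le L+1$.

The inputs are i.i.d. with law $F$ on $[0,A]$. We call $p(F)=\mathbb E_F[X_0]/A$ the *duty cycle* of $F$. The average limit is $P_{\rm avg}=\alpha A$ with $0<\alpha\le1$, so $F$ is *feasible* if $p(F)\le\alpha$. The *on–off* laws are $F_p=(1-p)\delta_0+p\delta_A$. Logarithms are natural.

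### B. Information Rate and KKT Points

The information rate and its optimal value are

$$
\mathcal I(F)=H(Y_0|Y_{-\infty}^{-1})-H(Y_0|Z_0)=I(Z_0;Y_0|Y_{-\infty}^{-1}),
\qquad R=\max_{p(F)\le\alpha}\mathcal I(F). \tag{2}
$$

A feasible $F$ is a *KKT point* if

$$
\frac{d}{d\epsilon}\,\mathcal I\big((1-\epsilon)F+\epsilon G\big)\Big|_{\epsilon=0^+}\le0
\quad\text{for every feasible }G. \tag{3}
$$

The derivative exists by [1, Lemma 5], and (3) is equivalent to the multiplier conditions of [1, Lemma 6]. Every local maximizer in the weak topology is a KKT point.

Two elementary facts will be used repeatedly.

*Cyclic blocks.* Suppose the time indices in (1) are read modulo $N$. Then $Y_{L+1}^N$ has its stationary law and the other $L$ outputs have bounded entropy. Hence $N^{-1}I(X_1^N;Y_1^N)\to\mathcal I(F)$.

*Continuity.* For fixed $A$ and $L$, the rate is jointly continuous in $(F,\mathbf h,\lambda_0)$. To see this, couple two systems by the quantile coupling of their inputs and by a common Poisson process in each slot. Then $\mathbb E|Y_0-Y_0'|=\mathbb E|Z_0-Z_0'|$. The output entropy rates differ by at most $H(Y_0-Y_0')$, which tends to zero with this expectation. The term $H(Y_0|Z_0)$ is clearly continuous. Consequently, the maximum of $\mathcal I$ over the laws with duty cycle in a given closed interval is attained, and it is continuous in $(\mathbf h,\lambda_0)$.

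## III. Main Theoretical Results

**Theorem 1.** *Fix an integer $k\ge1$ and $\alpha\in(0,1]$.*

*(a) For every $A>0$, there are a finite tap profile and a dark current $\lambda_0>0$ for which (2) has at least $k$ maximizers with distinct duty cycles.*

*(b) There are $L$ and $A_0>0$ such that, for every $0<A<A_0$, some tap profile $(h_0,\dots,h_L)$ and some $\lambda_0>0$ give exactly $k$ maximizers. All of them are on–off laws.*

**Remark 1.** The proof also places the maximizers. Given $0<r_1<\dots<r_k$, the ratios of the $k$ duty cycles can be made arbitrarily close to $r_1:\dots:r_k$.

The taps in Theorem 1 are tuned. For two maximizers, it is enough to tune the dark current.

**Proposition 1 (Coexistence for equal taps).** *There is an absolute constant $C$ with the following property. Fix $\alpha\in(0,1]$, let $n$ be sufficiently large, and let $h_0=\dots=h_{n-1}=1/n$. For every $0<A\le n^{-1/2}$, there is $\lambda_0\in\big(\frac{A}{6n},\frac{3A}{n}\big)$ at which (2) has maximizers $F^-$ and $F^+$ satisfying*

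$$
\frac1C\le n\,p(F^-)\le C,\qquad \frac1C\le\sqrt n\,p(F^+)\le C .
$$

The next theorem shows how much of the sufficiency of the KKT condition survives.

**Theorem 2.** *Fix $\alpha\in(0,1]$.*

*(a) For every $A>0$, every $\lambda_0>0$, and every profile with $n$ nonzero taps, each KKT point $F$ satisfies*

$$
\mathcal I(F)\ge\frac{\min\{1,2\alpha\}}{16\,n}\,R .
$$

*(b) There are an absolute constant $A_1>0$ and a constant $C_\alpha$ with the following property. For all sufficiently large $L$ and all $0<A\le A_1$, some channel with $h_1=\dots=h_L>0$ and $\lambda_0>0$ has a local maximizer $F$, in the weak topology, with*

$$
\mathcal I(F)\le C_\alpha\frac{\log^2L}{L}\,R .
$$

Thus, at fixed $\alpha$, the worst ratio $R/\mathcal I(F)$ over all KKT points of all channels with $n$ nonzero taps is $n^{1-o(1)}$.

**Corollary 1.** *For the channels constructed in Theorem 2(b), $R$ is not a concave function of $P_{\rm avg}$. At some average limit, time sharing between two i.i.d. laws therefore gives a higher information rate than every single feasible i.i.d. law.*

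## IV. Proof of Theorem 1: Any Number of Maximizers

We first compare the rate with a single-letter function of the duty cycle. When there are many taps and few pulses, this function is governed by a compound Poisson law. Gauss–Laguerre quadrature gives a compound Poisson law for which the function is flat to high order, and we perturb it to create $k$ peaks. Brouwer's fixed-point theorem then makes the peaks of the true rate exactly equal.

### A. Single-Letter Bounds Uniform in the Memory

Put $\varphi(z)=z\log z$ and $\operatorname{Ent}(V)=\mathbb E\varphi(V)-\varphi(\mathbb EV)$. We describe a channel by unnormalized taps $g_\ell\ge0$ and a number $s>0$:

$$
\Sigma=\sum_\ell g_\ell,\qquad h_\ell=\frac{g_\ell}{\Sigma},\qquad \lambda_0=\frac{sA}{\Sigma}.
$$

With $B_\ell$ i.i.d. Bernoulli$(p)$, define

$$
\widetilde{\mathcal I}(F)=\frac{\Sigma}{A}\,\mathcal I(F),\qquad
J(p)=\operatorname{Ent}\Big(s+\sum_\ell g_\ell B_\ell\Big).
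$$

**Lemma 1.** *(a) For every channel and every $F$,*

$$
e^{-A}\operatorname{Ent}(Z_0)\le\mathcal I(F)\le\operatorname{Ent}(Z_0).
$$

*In particular, $\widetilde{\mathcal I}(F)\le J(p(F))$ and $\widetilde{\mathcal I}(F_p)\ge e^{-A}J(p)$.*

*(b) Suppose the positive differences between the delays of the nonzero taps are all distinct. Then, with $\bar g=\max_\ell g_\ell$,*

$$
\widetilde{\mathcal I}(F_p)\ge J(p)-\bar g\sqrt{2p\,e^{A\bar g/s}} .
$$

*Proof.* By (2) and (A5), $\mathcal I(F)\le I(Z_0;Y_0)\le\operatorname{Ent}(Z_0)$. Let $\mathbf Y$ be the entire output sequence and put $\widehat Z=\mathbb E[Z_0|\mathbf Y]$. Apply the lower bound in (A5) conditionally on $Y_{-\infty}^{-1}$, and then use Jensen's inequality. This gives

$$
\mathcal I(F)\ge\mathbb E\varphi(Z_0)-\mathbb E\varphi\big(\mathbb E[Z_0|Y_{-\infty}^0]\big)
\ge\operatorname{Ent}(Z_0)-\operatorname{Ent}(\widehat Z). \tag{4}
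$$

(a) The channel can be generated as follows. Slot $i$ offers a Poisson$(A)$ number of photons, independently of the input. Each photon is kept with probability $X_i/A$ and delayed by $\ell$ with probability $h_\ell$. Dark counts are then added.

Let $T$ be the set of slots that offer at least one photon. It contains each slot independently with probability $1-e^{-A}$. Given $T$, the output depends on the input only through $X_T$. By Jensen's inequality, $\operatorname{Ent}(\widehat Z)$ is at most the average over $T$ of $\operatorname{Ent}(\mathbb E[Z_0|X_T])$.

Only the slots $-L,\dots,0$ matter in this expression, so we restrict $T$ to them. Let $\mu=F^{\otimes(L+1)}$, and let $\nu$ have density $Z_0/\mathbb EZ_0$ with respect to $\mu$. Then

$$
\operatorname{Ent}(\mathbb E[Z_0|X_T])=\mathbb EZ_0\cdot D(\nu_T\|\mu_T).
$$

Write $D(\nu\|\mu)=\sum_i d_i$ by the chain rule. Since $\mu$ is a product measure, convexity of divergence gives $D(\nu_T\|\mu_T)\le\sum_{i\in T}d_i$. Averaging over $T$ yields $\operatorname{Ent}(\widehat Z)\le(1-e^{-A})\operatorname{Ent}(Z_0)$, and (4) gives the lower bound. The statements about $J$ follow because $F_{p(F)}$ dominates $F$ in convex order.

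(b) We may assume $0<p<1$. Write $X_i=AB_i$ and $\widehat B_i=\mathbb E[B_i|\mathbf Y]$. For all finitely supported coefficients,

$$
\operatorname{Var}\Big(\sum_i b_i\widehat B_i\Big)\le\operatorname{Var}\Big(\sum_i b_iB_i\Big)\le p\sum_i|b_i|^2 .
$$

The stationary process $\widehat B$ therefore has a spectral density $S\le p$ with respect to normalized Lebesgue measure on the circle.

Revealing all the other inputs can only increase the variance of the posterior mean of $B_0$. Given those inputs, let $Q$ be the likelihood ratio of $B_0=1$ against $B_0=0$, and let $\mathbb E_0$ denote expectation under $B_0=0$. All Poisson means are at least $\lambda_0$, so

$$
\mathbb E_0Q^2\le\exp\Big(\sum_\ell A^2h_\ell^2/\lambda_0\Big)\le e^{A\bar g/s}.
$$

The posterior mean is $pQ/(1-p+pQ)$, and its variance is

$$
p^2(1-p)^2\,\mathbb E_0\frac{(Q-1)^2}{1-p+pQ}\le p^2\,\mathbb E_0Q^2 .
$$

Thus $\int S\le p^2e^{A\bar g/s}$ and $\int S^2\le p^3e^{A\bar g/s}$.

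Let $\hat g$ be the Fourier transform of the taps. Since the differences of the delays are distinct, $\int|\hat g|^4\le2(\sum_\ell g_\ell^2)^2\le2\bar g^2\Sigma^2$. By (A1) and the Cauchy–Schwarz inequality,

$$
\frac\Sigma A\operatorname{Ent}(\widehat Z)\le\frac{1}{p\Sigma}\int|\hat g|^2S\le\bar g\sqrt{2p\,e^{A\bar g/s}} .
$$

Substituting into (4) finishes the proof. ∎

### B. Small-Peak Expansion

An exact count of the maximizers requires control of derivatives. It also requires on–off optimality when $\lambda_0$ is proportional to $A$, a regime not covered by [1, Proposition 1].

**Lemma 2.** *Fix $L$, and let $(\mathbf g,s)$ range over a compact set on which $g_0>0$ and $s>0$. The following statements hold uniformly on this set.*

*(a) As $A\to0$, the function $p\mapsto\widetilde{\mathcal I}(F_p)$ converges to $J$ in $C^2[0,1]$.*

*(b) For sufficiently small $A$, every $F$ that is not on–off satisfies $\mathcal I(F)<\mathcal I(F_{p(F)})$.*

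*Proof.* Put $U_i=X_i/A$, $\sigma=s/\Sigma$, and $V_t=Z_t/A\in[\sigma,1+\sigma]$. Constants may depend on $L$ and on the compact set.

A *cluster* of size $j$ is an integer sequence $\mathbf t=(0=t_1\le\dots\le t_j)$ whose successive gaps are at most $L$. There are $(L+1)^{j-1}$ such clusters. Let $y_t$ be the multiplicity of $t$ in $\mathbf t$, and define

$$
\pi_{\mathbf t}=A^j\,\mathbb E\prod_{t=-L}^{t_j+L}\frac{e^{-AV_t}V_t^{y_t}}{y_t!},
\qquad
\omega_{\mathbf t}=\frac{\mathbb E\big[e^{-A(U_{-L}+\dots+U_{t_j})}\,V_{t_1}\cdots V_{t_j}\big]}{\mathbb E\big[e^{-A(U_{-L}+\dots+U_{t_j})}\big]} .
$$

Thus $\pi_{\mathbf t}$ is the probability of observing exactly this cluster of photons, with $L$ empty slots on each side. We claim that, for small $A$,

$$
\mathcal I(F)=A\,\mathbb E\varphi(V_0)-A\,\mathbb EU_0-\log\mathbb Ee^{-AU_0}-\sum_{\mathbf t}\pi_{\mathbf t}\log\omega_{\mathbf t}. \tag{5}
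$$

On a cyclic block of length $N$, the likelihood equals $e^{-A\sum_iU_i}\prod_tV_t^{Y_t}$ up to a factor that does not depend on the input. The expected logarithm of this expression is $N$ times the first two terms of (5).

For a fixed output, the average of the same expression over the input is $(\mathbb Ee^{-AU_0})^N$ times the mean of $\prod_tV_t^{Y_t}$ under the input law tilted by $e^{-AU_i}$. The tilted inputs are independent, and distinct maximal clusters of photons involve disjoint inputs. This mean therefore factors over the clusters.

A cluster with $(j+2)L<N$ has the factor $\omega_{\mathbf t}$ and occurs $N\pi_{\mathbf t}$ times on average. Now consider larger $j$, including clusters that wrap around the cycle. The expected number of clusters of size $j$ is at most $N[(L+1)(1+\sigma)A]^j$, and each contributes $O(j)$ to the logarithm. For small $A$, their total contribution tends to zero as $N\to\infty$. This proves (5).

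Let $\Delta(F)=\mathbb E[U_0(1-U_0)]$. For a functional $\Phi$ of the law of $U_0$, let $\|\Phi\|$ be the largest of the three quantities

$$
\sup_F|\Phi(F)|,\qquad \|p\mapsto\Phi(F_p)\|_{C^2[0,1]},\qquad
\sup_{\Delta(F)>0}\frac{|\Phi(F)-\Phi(F_{p(F)})|}{\Delta(F)} .
$$

Then $\|\Phi_1\Phi_2\|\le4\|\Phi_1\|\|\Phi_2\|$. Also, $\|\log\Phi\|\le2b^4$ whenever $b\geq1$, $\Phi\ge1/b$, and $\|\Phi\|\le b$.

If $\Phi=\mathbb Ef(U_1,\dots,U_d)$, then $\|\Phi\|\le4d^2\|f\|_{C^2}$. Indeed, the derivatives in $p$ are sums of finite differences of $f$. Moreover, replacing one $U_i$ by a Bernoulli$(U_i)$ variable changes $\mathbb Ef$ by at most $\frac12\|\partial_i^2f\|_\infty\Delta(F)$.

For a cluster of size $j$, each of the three integrands defining $\pi_{\mathbf t}$ and $\omega_{\mathbf t}$ has $O(j)$ variables and $C^2$ norm at most $C^j$. The two integrands in $\omega_{\mathbf t}$ are also at least $C^{-j}$. Hence $\|\pi_{\mathbf t}\log\omega_{\mathbf t}\|\le(C'A)^j$, and the clusters with $j\ge2$ contribute $O(A^2)$ to (5) in this norm.

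For the remaining terms, the power series of the exponential and the logarithm give, in the same norm,

$$
\pi_{(0)}=A\,\mathbb EV_0+O(A^2),\qquad \log\omega_{(0)}=\log\mathbb EV_0+O(A),\qquad \log\mathbb Ee^{-AU_0}=-A\,\mathbb EU_0+O(A^2).
$$

Therefore $\|\mathcal I/A-\operatorname{Ent}(V_0)\|=O(A)$, which proves (a).

Finally, $\varphi''\ge1/(1+\sigma)$ on the range of $V_0$. Passing from $F$ to $F_{p(F)}$ thus increases $\operatorname{Ent}(V_0)$ by at least $\Delta(F)\sum_\ell h_\ell^2/(2+2\sigma)$. It changes $\mathcal I/A-\operatorname{Ent}(V_0)$ by only $O(A)\Delta(F)$. This proves (b). ∎

### C. A Compound Poisson Function with $k$ Peaks

Put $K=k+1$. For $\xi=(a_1,\dots,a_K,w_1,\dots,w_K)\in(0,\infty)^{2K}$, let $m_j=\sum_iw_ia_i^j$ and

$$
\mathcal J_\xi(\rho)=\operatorname{Ent}\Big(\sum_{i=1}^Ka_iN_i\Big),\qquad N_i\sim\operatorname{Poisson}(\rho w_i)\text{ independent}.
$$

This function is jointly continuous in $\xi$ and $\rho\ge0$.

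**Lemma 3.** *Let $0<r_1<\dots<r_k$. There are arbitrarily short disjoint compact intervals $I_j\subset(0,\infty)$ around the points $r_j$, numbers $\Lambda,\tau>0$, an increasing affine map $\mathcal T$ with $\mathcal T(1)=0$, and a continuous family $\xi(\theta)$, $\theta\in[-\tau,\tau]^k$, with $m_1=1$ and all $w_i<1$, such that*

$$
\Psi_\theta(r)=\mathcal T\big(\mathcal J_{\xi(\theta)}(\Lambda r)\big)
$$

*has the following properties for every $\theta$:*

*(i) $\Psi_\theta(r)<0$ for all $r\ge0$ outside $\bigcup_jI_j$;*

*(ii) $|\max_{I_j}\Psi_\theta-\theta_j|\le\tau/2$ for each $j$;*

*(iii) $\Psi_\theta''<0$ on each $I_j$.*

*Proof.* *Step 1: a Laplace representation.* Assume $m_1=1$, and let $\eta(t)=\sum_iw_i(1-e^{-ta_i})$. This function is increasing, with $\eta'(0)=1$ and $\eta(t)\le t$. By (A2) and Tonelli's theorem,

$$
\mathcal J_\xi(\rho)=\int_0^\infty\frac{e^{-\rho\eta(t)}-e^{-\rho t}}{t^2}\,dt
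=\int_0^\infty\rho e^{-\rho u}\kappa(u)\,du,
\qquad \kappa(u)=\frac1u-\frac1{\eta^{-1}(u)} . \tag{6}
$$

Here $1/\eta^{-1}(u)$ is read as $0$ for $u\ge\sum_iw_i$. We have $0\le\kappa(u)\le1/u$, and $\kappa$ is analytic near $u=0$, jointly with the parameters.

Put $c_j=\kappa^{(j)}(0)$. For $\xi$ in a compact set, the preceding facts give $|\kappa(u)-\sum_{j\le2k}c_ju^j/j!|\le Cu^{2k+1}$ for all $u>0$. Hence, for all $\rho>0$,

$$
\mathcal J_\xi(\rho)=\sum_{j=0}^{2k}c_j\rho^{-j}+e_\xi(\rho),\qquad
|e_\xi^{(i)}(\rho)|\le C_1\rho^{-2k-1-i},\quad i=0,1,2. \tag{7}
$$

*Step 2: the base point.* Let $\xi^\circ$ consist of the nodes and weights of the $K$-point Gauss–Laguerre rule (A4). Then $\sum_iw_i=1$, $m_j=j!$ for $j<2K$, and $m_{2K}=(2K)!-(K!)^2$. Consequently,

$$
\eta(t)=\frac t{1+t}+\binom{2K}{K}^{-1}t^{2K}+O(t^{2K+1}).
$$

Since $\kappa(\eta(t))=1/\eta(t)-1/t$, the coefficients at $\xi^\circ$ are

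$$
(c_0,\dots,c_{2k})=(1,0,\dots,0,-\beta),\qquad \beta=(2k)!\binom{2K}{K}^{-1}.
$$

Applying (A4) to $f(x)=e^{-tx}$ gives $\eta(t)>t/(1+t)$ for every $t>0$. Thus $\kappa<1$ on $(0,1)$, while $\kappa(u)=1/u$ for $u\ge1$. By (6),

$$
\mathcal J_{\xi^\circ}(\rho)<1\qquad\text{for all }\rho\ge0. \tag{8}
$$

*Step 3: the coefficients can be varied freely.* The map $\xi\mapsto(m_1,\dots,m_{2K})$ has a nonsingular Jacobian at $\xi^\circ$. Otherwise, a nonzero polynomial of degree at most $2K$ would vanish at $0$ and have double zeros at the $K$ distinct positive nodes.

On the surface $m_1=1$, the identity $\eta^{-1}(u)=u/(1-u\kappa(u))$ and inversion of power series show that $(m_2,\dots,m_{2K})$ and $(c_0,\dots,c_{2k})$ are polynomial functions of each other. Hence $(c_0,\dots,c_{2k})$ are local coordinates on this surface near $\xi^\circ$. Fix a compact coordinate neighborhood on which all $w_i<1$, and take $C_1$ in (7) for this neighborhood.

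*Step 4: the target functions.* Let $q_1,\dots,q_k$ be the polynomials of degree $k-1$ with $q_i(1/r_j)=\delta_{ij}$. Define

$$
P_\theta(y)=-\prod_{j=1}^k\Big(y-\frac1{r_j}\Big)^2+\sum_{j=1}^k\theta_jq_j(y),\qquad f_\theta(r)=P_\theta(1/r).
$$

Choose the intervals $I_j$ so short that $f_0''<0$ and $\sum_i|q_i(1/r)-\delta_{ij}|\le1/4$ on $I_j$. Outside these intervals, $f_0(r)\le-3\delta(1+r^{-2k})$ for some $\delta>0$. For sufficiently small $\tau$ and all $\theta\in[-\tau,\tau]^k$, we then have

$$
f_\theta(r)\le-2\delta(1+r^{-2k})\ \text{ off }\bigcup_jI_j,\qquad
\theta_j\le\max_{I_j}f_\theta\le\theta_j+\frac\tau4,\qquad
f_\theta''<0\ \text{ on }I_j. \tag{9}
$$

*Step 5: realizing the targets.* Define $\xi(\theta)$ by the polynomial identity

$$
\sum_{j=0}^{2k}c_jy^j=1+\beta\Lambda^{-2k}P_\theta(\Lambda y).
$$

As $\Lambda\to\infty$, these coefficients tend to $(1,0,\dots,0,-\beta)$ uniformly in $\theta$. By Step 3, $\xi(\theta)$ is well defined and continuous for large $\Lambda$, and it tends uniformly to $\xi^\circ$. With $\mathcal T(v)=\Lambda^{2k}(v-1)/\beta$, equation (7) becomes

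$$
\Psi_\theta(r)=f_\theta(r)+\beta^{-1}\Lambda^{2k}e_{\xi(\theta)}(\Lambda r).
$$

The last term is $O(1/\Lambda)$ in $C^2(\bigcup_jI_j)$. Together with (9), this gives (ii) and (iii) for large $\Lambda$.

Put $\rho_0=C_1/(\beta\delta)$. If $\Lambda r\ge\rho_0$, the last term is at most $\delta r^{-2k}$, and (i) follows from (9). On the fixed interval $[0,\rho_0]$, the functions $\mathcal J_{\xi(\theta)}$ converge uniformly to $\mathcal J_{\xi^\circ}$. Thus (8) gives (i) for $\Lambda r\le\rho_0$ once $\Lambda$ is large. ∎

### D. Completion of the Proof of Theorem 1

Fix the objects given by Lemma 3. For a large integer $M$ and $\xi(\theta)=(\mathbf a,\mathbf w)$, take $s=(\log M)^{-1/2}$ and the $KM$ taps

$$
g_{i,l}=a_i\min\{1,(Mw_i-l+1)^+\},\qquad 1\le i\le K,\quad 1\le l\le M .
$$

For each $i$, there are $\lfloor Mw_i\rfloor$ taps of height $a_i$ and at most one smaller positive tap. The taps are continuous in $\theta$ and bounded uniformly in $M$, and $\Sigma=Mm_1=M$. We place $g_{1,1}>0$ at delay zero. The function $J$ does not depend on the placement of the other taps.

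For $0\le\vartheta\le1$, the variable $\vartheta B$ is dominated in convex order by a Bernoulli$(\vartheta p)$ variable, and hence by a Poisson$(\vartheta p)$ variable. Adding $s$ can only decrease $\operatorname{Ent}$. Therefore $J(p)\le\mathcal J_{\xi(\theta)}(Mp)$ for all $p\in[0,1]$. Lemma 1(a) and Lemma 3(i) now give

$$
\widetilde{\mathcal I}(F)<1\qquad\text{whenever }Mp(F)/\Lambda\notin\textstyle\bigcup_jI_j . \tag{10}
$$

Next, (A2) gives

$$
J(\rho/M)=\int_0^\infty e^{-ts}\Big[\prod_{i,l}\Big(1-\frac\rho M\big(1-e^{-tg_{i,l}}\big)\Big)-e^{-\rho t}\Big]\frac{dt}{t^2}.
$$

Let $\rho$ range over a compact subset of the open right half-plane. The bracket is $O(\min\{1,t^2\})$ uniformly in $M$, $\theta$, and $\rho$. For each $t$, it converges to $e^{-\rho\eta(t)}-e^{-\rho t}$ uniformly in $\theta$ and $\rho$. Dominated convergence and Cauchy's estimates show that, as $M\to\infty$,

$$
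\mathcal T\big(J(\Lambda r/M)\big)\longrightarrow\Psi_\theta(r)\quad\text{in }C^2\big(\textstyle\bigcup_jI_j\big),\text{ uniformly in }\theta. \tag{11}
$$

Take $M$ so large that all duty cycles in $\bigcup_j\Lambda I_j/M$ are below $\alpha$. Define

$$
v_j(\theta)=\max\big\{\mathcal T(\widetilde{\mathcal I}(F)):Mp(F)/\Lambda\in I_j\big\}.
$$

These functions are continuous by Section II-B. Suppose that

$$
|v_j(\theta)-\theta_j|\le\tau\qquad\text{for all }j\text{ and }\theta. \tag{12}
$$

Then $\theta\mapsto\theta-(v_1(\theta),\dots,v_k(\theta))$ maps the cube $[-\tau,\tau]^k$ continuously into itself. At a fixed point, every $v_j$ vanishes. By (10), the corresponding channel has global maximum $\widetilde{\mathcal I}=1$, and this maximum is attained in each of the $k$ disjoint ranges of duty cycles. It remains to verify (12).

*Part (a).* Fix $A$, and place the taps at the delays $2^d-1$, $0\le d<KM$. These delays have distinct positive differences. For $p=O(1/M)$, the error term in Lemma 1(b) is

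$$
O\big(M^{-1/2}e^{A\bar g\sqrt{\log M}/2}\big)\longrightarrow0 .
$$

Lemma 1, (11), and Lemma 3(ii) therefore give (12) for large $M$.

*Part (b).* Place the taps at consecutive delays. By (11) and Lemma 3, we can fix $M$ so that, for all $\theta$ and $j$, the function $r\mapsto\mathcal T(J(\Lambda r/M))$ has a negative second derivative on $I_j$ and a maximum there within $3\tau/4$ of $\theta_j$.

For all sufficiently small $A$, Lemma 1(a) gives (12). By Lemma 2(b), every maximizer is on–off. By Lemma 2(a), $p\mapsto\mathcal I(F_p)$ is strictly concave on each interval $\Lambda I_j/M$. Each interval therefore contains exactly one maximizer, and (10) excludes all others. ∎

### E. Proof of Proposition 1

Take $g_0=\dots=g_{n-1}=1$, so that $\lambda_0=sA/n$. Let $\mathcal E_s(\rho)=\operatorname{Ent}(s+N)$ with $N\sim\operatorname{Poisson}(\rho)$. Convex order and Poisson approximation give

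$$
J(p)\le\mathcal E_s(np),\qquad J(\rho/n)\to\mathcal E_s(\rho)\quad(n\to\infty).
$$

The central moments of $N$ of orders $2,\dots,6$ are

$$
\rho,\quad\rho,\quad3\rho^2+\rho,\quad10\rho^2+\rho,\quad15\rho^3+25\rho^2+\rho .
$$

For $\rho\geq1$, those of orders $7$ and $8$ are $O(\rho^3)$ and $O(\rho^4)$. Put $y=s+\rho$. Then (A3) with $d=7$ gives, uniformly for $0\le s\le3$ and $\rho\ge1$,

$$
\mathcal E_s(\rho)=\frac12+\frac{1-6s}{12y}+\frac{1-4s}{12y^2}+O(y^{-3}). \tag{13}
$$

Applying (A3) with $d=3$ to the Poisson and binomial laws also gives

$$
\mathcal E_3(\rho)\le\frac12-\frac1{2(3+\rho)}\quad(\rho\ge0),\qquad
\Big|J(p)-\frac{1-p}2\Big|\le\frac2{np}\quad(np\ge1,\ s\le3). \tag{14}
$$

At $s=1/6$, the coefficient of $y^{-1}$ in (13) vanishes and the next coefficient is $1/36$. Hence $\mathcal E_{1/6}(\rho_1)>1/2$ for some $\rho_1\ge1$. By continuity and a second use of (13), there are absolute constants $s_1\in(1/6,3)$, $\rho_2>\rho_1$, and $c>0$ such that

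$$
\mathcal E_{s_1}(\rho_1)>\frac12,\qquad
\mathcal E_s(\rho)\le\frac12-\frac c\rho\quad\text{for }\rho\ge\rho_2,\ s_1\le s\le3. \tag{15}
$$

Let $v_-(s)$ be the maximum of $\widetilde{\mathcal I}$ over $p(F)\le\rho_2/n$. Let $v_+(s)$ be its maximum over $\rho_2/n\le p(F)\le\alpha$. For large $n$, $A\le n^{-1/2}$, and $s\in[s_1,3]$, Lemma 1(a), (14), and (15) yield

$$
\frac12-\frac3{\sqrt n}\le e^{-A}J(n^{-1/2})\le v_+(s)<\frac12,
\qquad v_-(s_1)>\frac12,\qquad v_-(3)\le\frac12-\frac1{2(3+\rho_2)} .
$$

Thus $v_--v_+$ changes sign, and by continuity it vanishes at some $s\in(s_1,3)$. At this value, both ranges contain global maximizers, which we call $F^-$ and $F^+$.

For $p=p(F^+)$, (15) gives $c/(np)\le3/\sqrt n$. Then (14) gives $p/2\le(3+6/c)/\sqrt n$. For $p=p(F^-)$, we have $np\le\rho_2$, and (A1) gives $1/4\le J(p)\le np/s\le6np$. These are the asserted bounds. ∎

## V. Proof of Theorem 2: The Value of a KKT Point

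We first bound the cost of inserting rare symbols from another law. It follows that, at a KKT point, one inserted symbol carries at most $n\,\mathcal I(F)$ nats. We then show that a single symbol can always carry a constant fraction of $R$.

### A. A Substitute for Concavity

Let $\mathsf S$ be the set of the $n$ delays with nonzero taps. Suppose that $X_0\sim G$ and that all other inputs have law $F$, independently. Define

$$
\mathcal K_F(G)=I\big(X_0;Y_{\mathsf S}\,\big|\,(X_i)_{i\ne0}\big).
$$

**Lemma 4.** *For all laws $F,G$ on $[0,A]$ and all $0<\epsilon<1$,*

$$
\mathcal I\big((1-\epsilon)F+\epsilon G\big)\ge(1-\epsilon)^n\,\mathcal I(F)+\epsilon(1-\epsilon)^{n(n-1)}\,\mathcal K_F(G). \tag{16}
$$

*Consequently, a KKT point $F$ satisfies $n\,\mathcal I(F)\ge\mathcal K_F(G)$ for every feasible $G$.*

For $n=1$, (16) is the usual concavity of mutual information.

*Proof.* Work on a cyclic block of length $N>2L$. Let $T$ contain each slot independently with probability $\epsilon$. Draw the inputs from $G$ on $T$ and from $F$ elsewhere. Since $T\to X\to Y$ is a Markov chain,

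$$
I(X;Y)\ge I(X;Y|T)=I(X_{T^c};Y|T)+I(X_T;Y|X_{T^c},T).
$$

Fix $T$, and let $\mathsf D=\{L+1,\dots,N\}\setminus(T+\mathsf S)$. The outputs in $\mathsf D$ depend only on $X_{T^c}$, and they have the same law as under the stationary input $F$. By the chain rule, and because conditioning reduces entropy,

$$
I(X_{T^c};Y)\ge H_F(Y_{\mathsf D})-|\mathsf D|\,H_F(Y_0|Z_0)\ge|\mathsf D|\,\mathcal I(F).
$$

The mean of $|\mathsf D|$ is $(N-L)(1-\epsilon)^n$.

Call $i\in T$ *isolated* if $i+\mathsf S-\mathsf S$ contains no other point of $T$. Independence of the inputs gives

$$
I(X_T;Y|X_{T^c})\ge\sum_{i\in T}I(X_i;Y_{i+\mathsf S}|X_{T^c}).
$$

Each isolated point contributes $\mathcal K_F(G)$. The mean number of isolated points is at least $N\epsilon(1-\epsilon)^{n(n-1)}$.

Dividing by $N$ and letting $N\to\infty$ proves (16). The two sides of (16) agree at $\epsilon=0$, so (3) gives the last assertion. ∎

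### B. Matching Bounds in Terms of the Signal-to-Noise Ratio

**Lemma 5.** *Put $H_2=\sum_\ell h_\ell^2$ and $\zeta=H_2A^2/(\lambda_0+A)$.*

*(a) Every $F$ satisfies $\mathcal I(F)\le2\log(1+\zeta)$.*

*(b) There is a law $G$ with $p(G)=1/2$ such that $\mathcal K_F(G)\ge\frac18\log(1+\zeta)$ for every $F$.*

*Proof.* (a) Put $\bar z=\mathbb EZ_0$. Since $\operatorname{Var}X_0\le A\,\mathbb EX_0$, we have $\operatorname{Var}Z_0\le\zeta\bar z$. Let $W_z$ be the Poisson law with mean $z$. Let $\nu$ be the gamma law with scale $\zeta$ and shape $b=\bar z/\zeta$, and put $\overline W=\int W_u\,d\nu(u)$.

Convexity of $f\mapsto\log\int e^f d\nu$ gives the mixture bound [15]

$$
D(W_z\|\overline W)\le-\log\int e^{-D(W_z\|W_u)}d\nu(u)
=-\log\frac{z^{-z}e^z\,\Gamma(z+b)}{\Gamma(b)\,\zeta^b(1+1/\zeta)^{z+b}} .
$$

The function $x\mapsto\Gamma(x+1)e^xx^{-x}$ is increasing on $(0,\infty)$. Comparing its values at $b$ and $z+b$ gives

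$$
D(W_z\|\overline W)\le\log\Big(1+\frac zb\Big)+d(z),\qquad
d(z)=z\log\frac z{\bar z}-(z+b)\log\frac{z+b}{\bar z+b}.
$$

We have $d(\bar z)=d'(\bar z)=0$, and $d''(z)=1/z-1/(z+b)$ is decreasing. By the integral form of Taylor's remainder, $d(z)/(z-\bar z)^2$ is decreasing. It is therefore at most $d(0)/\bar z^2=\log(1+\zeta)/(\zeta\bar z)$, so $\mathbb Ed(Z_0)\le\log(1+\zeta)$.

Jensen's inequality gives $\mathbb E\log(1+Z_0/b)\le\log(1+\zeta)$. The claim follows from $\mathcal I(F)\le I(Z_0;Y_0)\le\mathbb ED(W_{Z_0}\|\overline W)$.

(b) A receiver that knows the other inputs can form the statistic

$$
H_2^{-1}\sum_{\ell\in\mathsf S}h_\ell\big(Y_\ell-(Z_\ell-h_\ell X_0)\big).
$$

It equals $X_0$ plus an error that has conditional mean zero and variance at most $(\lambda_0+A)/H_2=A^2/\zeta$. If $G$ has variance $v$, linear estimation of $X_0$ thus achieves mean-square error at most $v/(1+v\zeta/A^2)$.

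For $G=F_{1/2}$, apply Pinsker's inequality to the posterior law. For the uniform law on $[0,A]$, apply the Gaussian bound on conditional differential entropy. The results are

$$
\mathcal K_F(F_{1/2})\ge2\Big(\frac14-\frac1{4+\zeta}\Big)=\frac{\zeta}{2(4+\zeta)},\qquad
\mathcal K_F(\mathrm{Unif})\ge\frac12\log\frac{12+\zeta}{2\pi e}.
$$

The function $4\zeta/(4+\zeta)-\log(1+\zeta)$ vanishes at $0$, increases on $[0,8]$, decreases afterwards, and is positive at $30$. The function $4\log\frac{12+\zeta}{2\pi e}-\log(1+\zeta)$ is positive at $30$ and increasing from there on. So the first law works for $\zeta\le30$, and the second works for $\zeta\ge30$. ∎

### C. Completion of the Proof of Theorem 2

*Part (a).* Take $G$ from Lemma 5(b), and put $q=\min\{1,2\alpha\}$. The law $qG+(1-q)\delta_0$ is feasible. The functional $\mathcal K_F$ is nonnegative and concave, because it is the mutual information of a fixed channel. Lemmas 4 and 5 give

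$$
n\,\mathcal I(F)\ge q\,\mathcal K_F(G)\ge\frac q8\log(1+\zeta)\ge\frac q{16}R .
$$

*Part (b).* Take $s_1,\rho_1,\rho_2$ from (15). Choose absolute constants $\varepsilon,A_1>0$ such that

$$
\mathcal E_{s_1}(\rho_2)+\varepsilon\rho_2<\frac12<e^{-A_1}\mathcal E_{s_1}(\rho_1).
$$

Use $s=s_1$ and one line-of-sight tap followed by a flat tail:

$$
g_0=\gamma=\frac{\varepsilon L}{\log L},\qquad g_1=\dots=g_L=1 .
$$

For $p=\rho/L$ and $N\sim\operatorname{Binomial}(L,p)$,

$$
J(p)=(1-p)\,\mathbb E\varphi(s+N)+p\,\mathbb E\varphi(s+N+\gamma)-\varphi(s+\rho+\gamma p).
$$

As $L\to\infty$, we have $\gamma p\to0$ and $p\gamma\log\gamma\to\varepsilon\rho$. Hence

$$
J(\rho/L)\to\mathcal E_{s_1}(\rho)+\varepsilon\rho\qquad\text{uniformly for }0\le\rho\le\rho_2. \tag{17}
$$

Let $L$ be large and $A\le A_1$. Let $F$ maximize the rate among the laws with duty cycle at most $\rho_2/L$. By Lemma 1(a) and (17), $\widetilde{\mathcal I}(F_{\rho_1/L})>1/2$, whereas every law with duty cycle exactly $\rho_2/L$ has $\widetilde{\mathcal I}<1/2$. Hence $p(F)<\rho_2/L$. This condition defines a weakly open set, so $F$ is a local maximizer.

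Lemma 1(a) and (17) also give $\widetilde{\mathcal I}(F)=O(1)$. On the other hand, for the feasible duty cycle $p=\alpha/2$, Lemma 1(a) and (A1) give

$$
\widetilde{\mathcal I}(F_p)\ge e^{-A_1}\frac{\gamma^2p(1-p)}{2(s+\gamma+L)}\ge c_\alpha\frac{L}{\log^2L}
$$

for some $c_\alpha>0$. This proves (b). ∎

### D. Proof of Corollary 1

Let $F$ be the local maximizer just constructed. As a function of $P_{\rm avg}$, the optimum $R$ is constant on the nondegenerate interval $[Ap(F),A\rho_2/L]$. For large $L$, it is strictly larger at $\alpha A/2$. A concave function cannot behave in this way.

At $P_{\rm avg}=A\rho_2/L$, using $F_{\alpha/2}$ for a small positive fraction of a long block and $F$ for the remainder is feasible, and it gives a rate above $\mathcal I(F)=R$. ∎

## VI. Conclusion

Finite support of optimal i.i.d. inputs survives the introduction of ISI [1], but uniqueness and sufficiency of the KKT condition do not. Every positive integer occurs as the exact number of optimal i.i.d. inputs of some small-peak Poisson ISI channel, and the number is unbounded at every peak level. At a fixed average-to-peak ratio, the KKT condition certifies the rate up to a factor linear in the number of nonzero taps. This guarantee cannot be improved by more than a factor of order $\log^2 n$.

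Our examples use long memory and weak dark current, and we have not estimated the smallest memory for which they work. They do not decide uniqueness for two-tap channels. It also remains open whether the set of maximizers is always finite, and whether the logarithmic gap in Theorem 2 can be closed.

## Appendix: Auxiliary Facts

**The functional Ent.** Let $V\ge0$ have mean $\mu>0$ and central moments $\mu_j$, finite wherever they appear. The functional $\operatorname{Ent}$ is homogeneous of degree one and monotone in convex order. Adding a positive constant cannot increase it, because the derivative in that constant is $\mathbb E\log V-\log\mathbb EV\le0$.

From $\log x\le x-1$ and $\varphi''(z)=1/z$,

$$
\frac{\operatorname{Var}V}{2\operatorname{ess\,sup}V}\le\operatorname{Ent}(V)\le\frac{\operatorname{Var}V}{\mu}. \tag{A1}
$$

Integrating $\varphi''(z)=\int_0^\infty e^{-tz}dt$ twice, starting from $z=\mu$, gives

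$$
\operatorname{Ent}(V)=\int_0^\infty\frac{\mathbb Ee^{-tV}-e^{-t\mu}}{t^2}\,dt. \tag{A2}
$$

For odd $d\ge3$ and $x\ge-1$, the remainder of the degree-$d$ Taylor polynomial of $(1+x)\log(1+x)-x$ is $\frac{x^{d+1}}{d}\int_0^1\big(\frac{1-t}{1+tx}\big)^d dt$. It lies in $[0,x^{d+1}/d]$. Taking $x=(V-\mu)/\mu$ yields

$$
0\le\operatorname{Ent}(V)-\sum_{j=2}^d\frac{(-1)^j\mu_j}{j(j-1)\mu^{j-1}}\le\frac{\mu_{d+1}}{d\,\mu^d}. \tag{A3}
$$

**Gauss–Laguerre quadrature** [16, Eq. 25.4.45]. The zeros $a_1,\dots,a_K$ of the $K$th Laguerre polynomial are distinct and positive. There are weights $w_i>0$ such that, for $f$ a polynomial or a decaying exponential,

$$
\int_0^\infty f(x)e^{-x}dx-\sum_{i=1}^Kw_if(a_i)=\frac{(K!)^2}{(2K)!}f^{(2K)}(x_*)\quad\text{for some }x_*>0. \tag{A4}
$$

**Information and estimation** [13]. Let $V$ take values in a compact subset of $(0,\infty)$. Given $V$, let $(N_u)_{u\ge0}$ be a Poisson process of rate $V$. Then

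$$
I(V;N_1)=\int_0^1\mathbb E\big[\varphi(V)-\varphi(\mathbb E[V|N_u])\big]\,du .
$$

The count $N_u$ is sufficient for the path up to time $u$, so the integrand is nonincreasing by Jensen's inequality. Therefore

$$
\mathbb E\varphi(V)-\mathbb E\varphi(\mathbb E[V|N_1])\le I(V;N_1)\le\operatorname{Ent}(V). \tag{A5}
$$
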